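# On the approximation capabilities of neural networks using limited precision weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how accurately a strictly layered threshold network of unlimited size can approximate a decision region when its weights and thresholds are integers in $[-p,p]$. The inputs lie in $[-1/2,1/2]^n$, the dimension $n\ge2$ is fixed, $p$ is large, and the error is the misclassified volume. The worst-case error has exact order $p^{-n}$ for convex regions and $p^{-n}\log p$ for regions bounded by a Lipschitz graph. The logarithm persists when any fixed number of derivatives of the graph is bounded. For regions of perimeter at most $P$, with $p^{1-n}\le P\le p^{n+1}$, the exact order is $(P/p^{n+1})^{1/2}$. For a smooth region translated at random inside the part of the cube where $\sum|x_i|<1$, the expected error is asymptotic to $nI\,p^{-n-1}\log p$, where $I$ is an explicit boundary integral. If the region is also convex with positive curvature, the error concentrates around the smaller value $(n-1/n)I\,p^{-n-1}\log p$.

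*Keywords:* Integer weights; Threshold networks; Approximation; Rational points

## 1. Introduction

Networks with real weights can approximate any reasonable decision region if enough units are used (Cybenko, 1989; Hornik, Stinchcombe, & White, 1989). In hardware, every bit of a weight has a price, and small integers are preferred. For layered threshold networks, additional units cannot make up for this restriction. The first layer can choose among only finitely many hyperplanes, and two inputs that none of them separates receive the same output.

Draghici (2002) studied exact classification in this setting. He showed that integer weights in $[-p,p]$ suffice for patterns in the unit cube when the two classes are a distance of order $\sqrt n/p$ apart. When the classes fill the two sides of a boundary, however, their distance is zero and errors are generally unavoidable. This suggests a different question: *what volume must such a network misclassify, however large it is?* We call this volume the *error floor*.

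The separation theorem bounds the floor of a convex region by $O(1/p)$, since it confines the errors to a layer of that thickness around the boundary. Table 1 gives the true values.

**Table 1.** The error floor for fixed $n\ge2$ and large $p$. The first three rows are worst cases. In the last two, the translates stay inside the cube and inside $\{\sum|x_i|<1\}$.

| Regions | Error floor | Result |
|---|---|---|
| Bounded by a Lipschitz or $C^k$ graph | $\asymp p^{-n}\log p$ | Proposition 1 |
| Convex | $\asymp p^{-n}$ | Proposition 2 |
| Perimeter at most $P\in[p^{1-n},p^{n+1}]$ | $\asymp(P/p^{n+1})^{1/2}$ | Proposition 3 |
| Smooth, randomly translated | mean $\sim nI\,p^{-n-1}\log p$ | Proposition 4(a) |
| The same, convex with positive curvature | $\sim(n-\frac1n)I\,p^{-n-1}\log p$ in probability | Proposition 4(b) |

## 2. Existing work

For threshold networks with real weights, Khalife, Cheng and Basu (2024) characterized the computable functions. Kong, Chen, Langer and Schmidt-Hieber (2025) bounded the uniform approximation error from below in terms of the width of the first layer. Such bounds depend on the number of hyperplanes, whereas the floor depends on their arithmetic positions. Finite precision has also been studied for ReLU networks, where depth can be traded for precision (Ou, Schenkel, & Bölcskei, 2024).

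Arrangements of lines with bounded integer coefficients occur in digital geometry as Farey diagrams (McIlroy, 1985; Khoshnoudirad, 2015). In one dimension the cells are Farey intervals. Hall (1970) showed that the sum of their squared lengths is asymptotic to $12\pi^{-2}p^{-2}\log p$, and Proposition 4(a) is a higher-dimensional counterpart of this formula. Marklof (2023) and Artiles (2023) extended Farey statistics in other directions, concerning smallest denominators and distances to rational points. Huang (2020) counted rational points near curved hypersurfaces. At the distances relevant here, his asymptotic formula covers denominators above $p^{1+\varepsilon}$. With a random translation, we need and reach denominators down to $p^{1/n+\varepsilon}$.

Two of our techniques are classical. Counting rational slopes along a convex graph goes back to Jarník (1926). Computing a lattice point variance over translations by Parseval's identity goes back to Kendall (1948).

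To our knowledge, the error floor has not been determined before, and the $O(1/p)$ estimate above is the best that the literature gives for convex regions. This paper will (i) find its exact worst-case order for three classes of regions and (ii) find its asymptotic value for a smooth region in random position.

## 3. Definitions and notation

Let $\Omega=[-1/2,1/2]^n$, with $n\ge2$ fixed and $p$ a sufficiently large integer. We write $|x|$ for the maximum norm, $|x|_1$ for the $\ell^1$ norm, and $x=(x',x_n)$. Diameters and distances are Euclidean, and logarithms are natural. Constants implied by $O$, $\ll$ and $\asymp$ depend only on $n$ unless stated otherwise. Null sets are ignored.

**Definition.** A *$p$-network* is a strictly layered network of step units with one output, whose weights and thresholds are integers in $[-p,p]$. A hyperplane $w_0+w\cdot x=0$ is *available* if its coefficients are such integers. The *cells* are the components of the complement of all available hyperplanes.

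The output of a $p$-network is constant on each cell. Conversely, every union of cells is computed by a $p$-network. The first layer contains both orientations of every available hyperplane. A second-layer unit recognizes a cell as the NOR of the units that are off there, and the output unit is an OR. These last two layers need only the values $0,\pm1$.

**Definition.** For measurable $A$ and $B$, with $U$ ranging over unions of cells and $C$ over cells, put
$$\operatorname{err}(A,B)=\min_U\operatorname{vol}((A\triangle U)\cap B)=\sum_C\min\{\operatorname{vol}(C\cap B\cap A),\ \operatorname{vol}(C\cap B\setminus A)\}.$$
The *error floor* of $A$ is $E_p(A)=\operatorname{err}(A,\Omega)$.

The following facts are immediate.

* **(F1)** If the sets $B_i\subset\Omega$ are disjoint, then $E_p(A)\ge\sum_i\operatorname{err}(A,B_i)$.
* **(F2)** If every set $C\cap\Omega$ that is split by $A$ lies in some $B_i$, then $E_p(A)\le\sum_i\operatorname{err}(A,B_i)$.
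* **(F3)** We have $|\operatorname{err}(A,B)-\operatorname{err}(A',B)|\le\operatorname{vol}((A\triangle A')\cap B)$ and $E_p(A\cap A')\le E_p(A)+E_p(A')$.

We use the transference theorem of the geometry of numbers (Cassels, 1959, Chapter XI; Banaszczyk, 1996). *There is $\gamma=\gamma(n)\ge1$ such that, in dimensions $n$ and $n+1$, if a symmetric convex body $K$ contains no nonzero point of a lattice $L$, then every translate of $\gamma K^\circ$ contains a point of the dual lattice $L^*$.* Here $K^\circ$ is the polar body.

A rational point is written $r=a/q$, with $a\in\mathbb Z^n$ and $q\ge1$ minimal. The *local coordinates* at $r$ are $z=pq(x-r)$. Let $c_0=28\gamma$ and $\Diamond=\{z:|z|_1<1\}$, and put
$$D(r)=\{x:|x-r|_1<1/(pq)\},\qquad B(r)=\{x:|x-r|\le c_0/(pq)\}.$$

**Definition.** The point $r$ is *$M$-isolated* if the lattice $L_r=\mathbb Z^n+\mathbb Zr$ has no nonzero vector of maximum norm at most $M/p$.

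For a Euclidean unit vector $\theta$, let $\lambda_\theta$ be the measure $s^{n-1}ds$ on the segment $\{s\theta:s>0\}\cap\Diamond$. For a half-space $H=\{z:\nu\cdot z\le t\}$ with unit normal $\nu$, put
$$\Theta(\nu,t)=\int_{S^{n-1}}\min\{\lambda_\theta(H),\lambda_\theta(H^c)\}\,d\theta .$$
This function is continuous and vanishes for $|t|\ge1$. Moreover, $\Theta_0:=\Theta(e_n,1/2)>0$.

## 4. General considerations

The available hyperplanes form a very uneven mesh. Near a rational point $r$, all of them pass through $r$. The cells there are needles of length about $1/(pq)$, and a network cannot distinguish positions along a needle. A boundary that crosses the needles therefore causes an error of order $(pq)^{-n}$.

Informally, these neighborhoods account for all the error. An unfavorable boundary can visit about $q^{n-1}$ of them for each $q\le p^n$, which gives $p^{-n}\sum 1/q$. A boundary in random position visits $p$ times fewer. A convex boundary can visit many of them by following an available hyperplane, but it can keep the harmful distance $1/(pq)$ from that hyperplane for essentially one scale of $q$ at each place. The next section turns these observations into proofs.

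## 5. Main results

### 5.1. Theoretical limits

We begin with three lemmas about the mesh.

**Lemma 1.** *For every cell $C$, the set $C\cap\Omega$ lies in $B(r)$ for some rational point $r$ with $q\le p^n$.*

**Proof.** Fix $x\in C\cap\Omega$. Let $q$ be the least positive integer such that $|qx-a|\le4\gamma/p$ for some $a\in\mathbb Z^n$. Dirichlet's theorem gives $q\le p^n$, and $r=a/q$ is in lowest terms. The body
$$K=\{(s,b)\in\mathbb R\times\mathbb R^n:|s|\le q/2,\ |b-sx|\le4\gamma/p\}$$
contains no nonzero integer point. Its polar is
$$K^\circ=\{(w_0,w):\tfrac q2|w_0+w\cdot x|+\tfrac{4\gamma}p|w|_1\le1\}.$$

Let $y\in C\cap\Omega$, and choose a signed coordinate vector $e$ with $e\cdot(y-x)=|y-x|$. Transference gives an integer vector $(w_0,w)$ with
$$|w-\tfrac p2e|_1\le\tfrac p4,\qquad -\tfrac{6\gamma}q\le w_0+w\cdot x\le-\tfrac{2\gamma}q .$$
Then $w\cdot(y-x)\ge p|y-x|/4$. If $|y-x|>24\gamma/(pq)$, this hyperplane separates $x$ from $y$. It then meets $\Omega$, so $|w_0|\le|w|_1/2\le p$, and it is available. This is a contradiction. Hence $|y-r|\le28\gamma/(pq)$. ∎

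**Lemma 2.** *Almost every open segment from $r$ to the boundary of $D(r)$ lies in a single cell. In particular, if $A\cap D(r)$ is given by $\nu\cdot z\le t$ in local coordinates, then*
$$\operatorname{err}(A,D(r))\ge(pq)^{-n}\Theta(\nu,t).$$

**Proof.** If an available hyperplane misses $r$, then $|w_0+w\cdot r|\ge1/q$. On $D(r)$ we have $|w\cdot(x-r)|<1/q$, so the hyperplane misses $D(r)$. This proves the first statement, and the second follows in polar coordinates. ∎

**Lemma 3.** *Let $2\le M<p$. At most $q^{n+1}(3M/p)^n$ points of denominator $q$ in $[0,1)^n$ fail to be $M$-isolated. The sets $D(r)$ of distinct $M$-isolated points are disjoint.*

**Proof.** If $r$ is not $M$-isolated, then $0<|sr-b|\le M/p$ for some $1\le s<q$ and $b\in\mathbb Z^n$. Fix $s$ and let $h=q/\gcd(s,q)$. The vector $sr-b$ lies in $h^{-1}\mathbb Z^n$. Thus $hM/p\ge1$, and the vector has at most $(3hM/p)^n$ possible values. Each value arises from at most $(q/h)^n$ residues $a$ modulo $q$. Summing over $s$ gives the first claim.

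Suppose $D(r)$ meets $D(\tilde r)$, where $\tilde r\ne r$ has denominator $\tilde q\le q$. Then $\tilde q(r-\tilde r)$ is a nonzero vector of $L_r$ of norm less than $2/p$, so $r$ is not $M$-isolated. ∎

**Proposition 1.** *Let $A=\{x_n\ge g(x')\}$, where $g:\mathbb R^{n-1}\to\mathbb R$ satisfies $|g(x')-g(y')|\le|x'-y'|_1$. Then*
$$E_p(A)\ll p^{-n}\log p .$$
*Conversely, for every $k\ge1$ there is $c=c(n,k)>0$ with the following property. For all large $p$, some smooth $g$ whose derivatives of orders $0,\dots,k$ are bounded by $1$ has $E_p(A)\ge c\,p^{-n}\log p$.*

**Proof.** Put $\eta=nc_0/p$. If $B(r)$ meets both $\Omega$ and the graph, then
$$|a'|\le q,\qquad|a_n-q\,g(a'/q)|\le\eta .\tag{1}$$
There are $O(q^{n-1})$ such points of denominator $q$, and each box has volume $O((pq)^{-n})$. Lemma 1 and (F2) give the upper bound.

For the lower bound, let $Q=p^{1/(4k)}$. Fix a smooth function $\chi$ that equals $1$ on $\{|x'|\le1/2\}$ and is supported in $\{|x'|<1\}$. Put
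$$g(x')=\sum_{r'}\frac1{2pq}\,\chi\big(2Q^2(x'-r')\big),$$
where $r'$ ranges over the rational points of $[-1/4,1/4]^{n-1}$ with denominator $q\le Q$. These points are at least $Q^{-2}$ apart in the maximum norm, so the supports are disjoint. The derivatives up to order $k$ are $O_k(Q^{2k}/p)=o(1)$.

The sets $D(r)$ with $r=(r',0)$ are disjoint, and in each of them the boundary is $z_n=1/2$. Lemma 2 and (F1) give
$$E_p(A)\ge\Theta_0\sum_{r'}(pq)^{-n}\gg p^{-n}\log Q .$$
The last step holds because the primitive vectors $(q,a')$ have positive density in the cone $|a'|\le q/4$. ∎

Convexity removes the logarithm.

**Proposition 2.** *Every convex set $A\subset\mathbb R^n$ satisfies $E_p(A)\ll p^{-n}$. The half-space $A=\{x_n\ge1/(2p)\}$ satisfies $E_p(A)\ge\Theta_0p^{-n}$.*

**Proof.** The lower bound is Lemma 2 at the origin. For the upper bound, we reduce to a graph, discard the rational points near which it is not flat, and integrate over the remaining ones.

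*Step 1: reduction.* We may assume that $A$ is closed and nonempty. Write it as an intersection of half-spaces, and divide these into $2n$ groups according to the position and sign of the largest coordinate of the normal. By (F3) and symmetry, it suffices to treat $A=\{x_n\ge g(x')\}$, with $g$ convex and Lipschitz as in Proposition 1. We may assume that the graph meets $\Omega$, so $g(0)=O(1)$.

For $u=(u_0,u')$ with $u_0>0$, put $G(u)=u_0\,g(u'/u_0)$. This function is convex and homogeneous of degree one. Its Lipschitz constant on the cone $|u'|\le3u_0$ is $O(1)$.

Let $S$ be the set of $v=(q,a')\in\mathbb Z^n$ such that $1\le q\le p^n$, $|a'|\le q$, and $G(v)$ is within $\eta$ of an integer $y(v)$. Let $\epsilon(v)$ be the error of $A$ in the box of radius $c_0/(pq)$ about $(a',y(v))/q$. By Lemma 1, (F2) and (1),
$$E_p(A)\le\sum_{v\in S}\epsilon(v),\qquad\epsilon(v)\ll(pq)^{-n}.$$

*Step 2: irregular points.* Let $Q$ be a power of two, and put
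$$m_0=p^{1/(2n)},\qquad m=\min\{Q^{1/3},m_0\}.$$
Call a point $v\in S$ with $Q\le q<2Q$ *regular* if, for each of the $n$ coordinate vectors $e_i$, there are points $v-he_i$ and $v+h'e_i$ of $S$ with $1\le h,h'\le m$ and
$$\frac{y(v)-y(v-he_i)}h=\frac{y(v+h'e_i)-y(v)}{h'}=:\omega_i .$$
For each regular point, fix one such choice.

Consider the points of $S$ with $Q\le q<2Q$ on one line in direction $e_i$. At most $O(Q/m)$ gaps between consecutive points are longer than $m$. Over each remaining gap, the slope of $y$ is a bounded fraction with denominator at most $m$, and it is within $2\eta$ of the slope of $G$. Distinct fractions of this kind differ by at least $m^{-2}>4\eta$. Since the slopes of $G$ are nondecreasing, so are these fractions, and they change only $O(m^2)$ times.

Thus all but $O(Q/m+m^2)=O(Q/m)$ points of the line lie between two short gaps of equal slope. There are $O(Q^{n-1})$ lines, and hence $O(Q^n/m)$ irregular points with $Q\le q<2Q$. Summed over $Q$, their contribution is
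$$\ll p^{-n}\sum_Q\big(Q^{-1/3}+m_0^{-1}\big)\ll p^{-n}.$$

*Step 3: flatness at regular points.* For regular $v$, put
$$b=y(v)-\omega\cdot v,\qquad\Phi(u)=G(u)-\omega\cdot u-b .$$
The convex function $\Phi$ satisfies $|\Phi|\le\eta$ at $v$ and at its $2n$ chosen neighbors. The convex hull of the neighbors contains $v+\Diamond$. On that set, therefore, $\Phi\le\eta$ and $\Phi(u)\ge2\Phi(v)-\Phi(2v-u)\ge-3\eta$. It follows that, almost everywhere on $X_v=v+\frac12\Diamond$,
$$|\Phi|\le3\eta,\qquad|\nabla G-\omega|\le8\eta .\tag{2}$$

The sets $X_v$ are disjoint and have equal volumes. Use the coordinates $u=(s,sx')$, in which $u_0^{-n}du=dx'\,ds/s$. On $X_v$ we have $s\asymp q$, $|x'|\le3$ and $1/2\le s\le2p^n$.

The gradient of $G$ depends only on $x'$. The coordinates of $\omega$ have denominators at most $m_0$, and $16\eta<m_0^{-2}$. Hence, for almost every $x'$, all the sets $X_v$ meeting the ray over $x'$ have *the same* vector $\omega$. Let $N\le m_0^n=\sqrt p$ be the least common denominator of its coordinates, and put $\varphi=g(x')-\omega\cdot(1,x')$. On this ray,
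$$\Phi=s\varphi-b,\qquad b\in N^{-1}\mathbb Z .$$

*Step 4: regular points with $b\ne0$.* We use $\epsilon(v)\ll p^{-n}\int_{X_v}u_0^{-n}du$. By (2), at the points of $X_v$ the number $sN|\varphi|$ is within $3\eta N$ of a positive integer. On a fixed ray, the set of such $s\in[1/2,2p^n]$ has measure $O(\eta N\log p)=O(1)$ with respect to $ds/s$. Integrating over $x'$ shows that these points contribute $O(p^{-n})$.

*Step 5: regular points with $b=0$.* The hyperplane $x_n=\omega\cdot(1,x')$ is available, because clearing denominators gives coefficients of size $O(\sqrt p)$. Approximating $A$ by the half-space above it gives
$$\epsilon(v)\ll(pq)^{1-n}q^{-1}\sup_{|u-v|\le c_0/p}|\Phi(u)| .$$
The supremum of the absolute value of a convex function on a ball is at most a constant times its mean on the doubled ball (Evans & Gariepy, 1992, Section 6.3). Therefore
$$\epsilon(v)\ll p^{1-n}\int_{X_v}|\Phi(u)|\,u_0^{-n}\,du .$$
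On a fixed ray, $|\Phi|=s|\varphi|\le3\eta$ in all these sets. Their integrals along the ray add up to at most
$$\int_{s>0,\ s|\varphi|\le3\eta}|\varphi|\,ds\le3\eta .$$
These points contribute $O(p^{1-n}\eta)=O(p^{-n})$, which completes the proof. ∎

If only the perimeter is controlled, the boundary can be spent entirely inside the longest cells. Here perimeter means the De Giorgi perimeter in the interior of $\Omega$.

**Proposition 3.** *Uniformly for $p^{1-n}\le P\le p^{n+1}$, the supremum of $E_p(A)$ over sets of perimeter at most $P$ is $\asymp(P/p^{n+1})^{1/2}$.*

**Proof.** A bounded convex open set $V$ satisfies
$$\min\{\operatorname{vol}(V\cap A),\operatorname{vol}(V\setminus A)\}\le\tfrac12\operatorname{diam}(V)\operatorname{Per}(A;V),$$
by the $L^1$ Poincaré inequality (Acosta & Durán, 2004). Hence the sets $C\cap\Omega$ of diameter at most $\delta$ contribute at most $\delta P/2$. By Lemma 1, the others lie in boxes with $q\ll1/(p\delta)$. Their total volume is
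$$\ll\sum_{q\ll1/(p\delta)}q^n(pq)^{-n}\ll\frac1{\delta p^{n+1}} .$$
Taking $\delta=(Pp^{n+1})^{-1/2}$ proves the upper bound.

For the lower bound, put $Q_*=(Pp^{n-1})^{1/2}\in[1,p^n]$ and $Q=\max\{1,cQ_*\}$, where $c=c(n)>0$ is small. The cube $[-1/4,1/4]^n$ contains $\gg Q^{n+1}$ rational points with $q\le Q$. By Lemma 3, only $O(Q^{n+2}p^{-n})$ of them are not $2$-isolated, so $\gg Q^{n+1}$ are $2$-isolated.

Let $A$ be the union of the sets $\{|x-r|_1<\alpha/(pq)\}$ over these isolated points, where $\alpha\le1/2$. Its perimeter is $O(\alpha^{n-1}Q^2p^{1-n})$, which is at most $P$ for a small constant $\alpha$. On each radial segment of $D(r)$, the set $A$ carries the fraction $\alpha^n\le1/2$ of the mass. Lemmas 2 and 3 and (F1) now give
$$E_p(A)\gg Q^{n+1}(pQ)^{-n}\gg Q_*p^{-n}=(P/p^{n+1})^{1/2}.\qquad∎$$

### 5.2. A statistical view

The unfavorable regions above were aligned with the rational points. For a region in random position we can obtain the exact constant. We first show that Lemma 2 is asymptotically sharp at isolated points.

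**Lemma 4.** *For every $\varepsilon>0$ there is $M=M(n,\varepsilon)$ with the following property. If $r$ is $M$-isolated, $B(r)\subset\{|x|_1\le1\}$, and $A$ is the half-space $\nu\cdot z\le t$ in local coordinates, then*
$$\operatorname{err}(A,B(r))\le(pq)^{-n}(\Theta(\nu,t)+\varepsilon).$$

**Proof.** The dual of $L_r$ is $\{w\in\mathbb Z^n:w\cdot a\equiv0\pmod q\}$. For $j\in\{0,-1\}$, the solutions of $w\cdot a\equiv j\pmod q$ form a coset of this lattice. By transference, the coset meets every closed $\ell^1$ ball of radius $\gamma p/M$.

For $w$ in the coset, put $w_0=(j-w\cdot a)/q$. In local coordinates, the hyperplane $w_0+w\cdot x=0$ is
$$j+\xi\cdot z=0,\qquad\xi=w/p .\tag{3}$$
If $|\xi|\le1$ and the hyperplane meets $B(r)$, then $|w_0|\le p$, so it is available.

Define $\pi(z)=z$ outside $\Diamond$, and $\pi(z)=2^{-1/n}z/|z|_1$ in $\Diamond\setminus\{0\}$. In the second case, $\pi(z)$ is the median of $\lambda_\theta$ on the segment through $z$. Let $W=[-c_0,c_0]^n$, and let $Z$ be the open $\delta$-neighborhood of $\{0\}\cup\partial\Diamond$, with $\delta$ small.

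Suppose $z,\tilde z\in W\setminus Z$ and $\pi(z)\ne\pi(\tilde z)$. Then the two points are strictly separated by (3) for some $j\in\{0,-1\}$ and some $\xi\in(-1,1)^n$. If they are not on a common ray from the origin, take $j=0$. Otherwise the farther point has $\ell^1$ norm greater than $1$, and we take $j=-1$.

Strict separation survives small changes of $z$, $\tilde z$ and $\xi$. By compactness, there is $M=M(n,\delta)$ such that any two points of $W\setminus Z$ whose images under $\pi$ are at distance at least $\delta$ lie in different cells.

Let $U$ be the union of the cells that contain a point $z\in W\setminus Z$ with $\nu\cdot\pi(z)\le t$. Let $T=\{t<\nu\cdot z\le t+\delta\}$. In $W\setminus(\Diamond\cup Z)$, the sets $U$ and $A$ agree off $T$.

In $\Diamond$, almost every radial segment lies wholly inside or wholly outside $U$, by Lemma 2. It is classified like its median point, which is the optimal choice, unless the median lies in $T$. In that case the excess error is at most $2\lambda_\theta(T)$. The total error in local coordinates is thus at most
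$$\Theta(\nu,t)+\operatorname{vol}(Z)+2\operatorname{vol}(T\cap W)=\Theta(\nu,t)+O(\delta).\qquad∎$$

For a compact region $A$ with smooth boundary, unit normal $\nu$ and surface measure $\sigma$, define
$$I(A)=\frac{1-2^{-1/n}}{\zeta(n+1)}\int_{\partial A}\int_\Diamond|\nu(x)\cdot z|\,dz\,d\sigma(x).$$

**Proposition 4.** *Let $A$ be a compact region with $C^\infty$ boundary. Let $\tau$ be a random vector with a compactly supported, Riemann integrable density $f$. Assume that all the translates $A+\tau$ lie in a fixed compact subset of the interior of $\Omega\cap\{|x|_1\le1\}$. Then, as $p\to\infty$:*

*(a)* $\ \mathbb E\,E_p(A+\tau)\sim n\,I(A)\,p^{-n-1}\log p$.

*(b) If $A$ is convex and its boundary has positive Gaussian curvature everywhere, then*
$$\frac{p^{n+1}}{\log p}\,E_p(A+\tau)\longrightarrow\Big(n-\frac1n\Big)I(A)\quad\text{in probability.}$$

For $n=2$ we have $\Omega\subset\{|x|_1\le1\}$, so the translates only have to stay away from the edge of the square.

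**Proof.** Constants may now depend on $A$ and $f$. Put $\Lambda=p^{-n-1}\log p$. Let $d$ be the signed distance to $\partial A$, negative inside, and let $\nu=\nabla d$ near $\partial A$. For a continuous function $\Psi(\nu,t)$ supported in $|t|\le2$, define
$$\kappa_q(x)=(pq)^{-n}\,\Psi\big(\nu(x),-pq\,d(x)\big),\qquad F_\Psi(\tau)=\sum_{r:\ q\le p^n}\kappa_q(r-\tau).$$

*Step 1: reduction to $F_\Theta$.* Call $r$ *near* if $|d(r-\tau)|\le\sqrt n\,c_0/(pq)$. This event has probability $O(1/(pq))$, and it implies $B(r)\subset\Omega\cap\{|x|_1\le1\}$. Only near points contribute to $F_\Psi$, and only their boxes meet the boundary of $A+\tau$.

In the local coordinates of a near point, $A+\tau$ differs inside the box from the half-space
$$\nu(r-\tau)\cdot z\le-pq\,d(r-\tau)$$
by a volume $O(1/p)$. Given $\varepsilon$, take $M\ge2$ as in Lemma 4. Lemmas 1 and 4 bound $E_p$ from above, through (F2) and (F3). Lemmas 2 and 3 bound it from below, through (F1) and (F3). Both bounds agree with $F_\Theta$ up to $O((\varepsilon+1/p)(pq)^{-n})$ for each near $M$-isolated point and $O((pq)^{-n})$ for each other near point. By Lemma 3,
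$$\mathbb E\,|E_p(A+\tau)-F_\Theta(\tau)|\ll p^{-n-1}\sum_{q\le p^n}\frac{\varepsilon+1/p+\min\{1,q(3M/p)^n\}}q .$$
The right side is $O(\varepsilon\Lambda)+O(p^{-n-1}\log M)$. Since $\varepsilon$ is arbitrary, the left side is $o(\Lambda)$.

*Step 2: the mean.* Let $J(\Psi)=\int_{\partial A}\int_{\mathbb R}\Psi(\nu,t)\,dt\,d\sigma$. Normal coordinates give $\int\kappa_q=(pq)^{-n-1}(J(\Psi)+o(1))$, uniformly in $q$. Möbius inversion and Riemann sums give, uniformly in $x$ as $q\to\infty$,
$$\sum_{r\text{ of denominator }q}f(r-x)=q^n\Big(\sum_{l\mid q}\frac{\mu(l)}{l^n}+o(1)\Big).$$
Also,
$$\sum_{q\le X}\frac1q\sum_{l\mid q}\frac{\mu(l)}{l^n}=\frac{\log X}{\zeta(n+1)}+O(1).$$
Hence, for $0\le\alpha<\beta\le n$, the terms of $F_\Psi$ with $p^\alpha\le q\le p^\beta$ have total mean
$$\Big(\frac{(\beta-\alpha)J(\Psi)}{\zeta(n+1)}+o(1)\Big)\Lambda .\tag{4}$$

To evaluate $J(\Theta)$, consider a radial segment of $\Diamond$ with direction $\theta$ and length $\rho$. The integral over $t$ of $\min\{\lambda_\theta(H),\lambda_\theta(H^c)\}$ is the total deviation of $\nu\cdot z$ from its median:
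$$|\nu\cdot\theta|\int_0^\rho|s-2^{-1/n}\rho|\,s^{n-1}ds=(1-2^{-1/n})\,|\nu\cdot\theta|\int_0^\rho s^n\,ds .$$
Thus $J(\Theta)=\zeta(n+1)I(A)$. Taking $\alpha=0$ and $\beta=n$ in (4) proves (a).

*Step 3: small denominators.* Fix $0<\varepsilon<1/(2n)$, and put $Q=p^{1/n+\varepsilon}$. The probability that some point with $q\le p^{1/n-\varepsilon}$ is near is
$$\ll\sum_{q\le p^{1/n-\varepsilon}}\frac{q^n}{pq}\ll p^{-n\varepsilon}.$$
By (4), the terms with $p^{1/n-\varepsilon}<q\le Q$ have mean $O(\varepsilon\Lambda)$.

In the remaining terms, replace $\Theta$ by a smooth $\Psi$ supported in $|t|\le2$ with $|\Psi-\Theta|\le\varepsilon$. The expected absolute change is $O(\varepsilon\Lambda)$. Call the resulting sum $F(\tau)$. It is $\mathbb Z^n$-periodic, and the calculation leading to (4) shows that its average over the torus is
$$\bar F=\big((n-1/n)I(A)+O(\varepsilon)+o(1)\big)\Lambda .$$
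Since $f$ is bounded and has compact support, (b) will follow on letting $\varepsilon\to0$ once we show that $\|F-\bar F\|_{L^2(\mathbb R^n/\mathbb Z^n)}=o(\Lambda)$ for each fixed $\varepsilon$.

*Step 4: the variance.* Constants may now also depend on $\varepsilon$ and $\Psi$. A smooth density on a compact hypersurface of nonvanishing Gaussian curvature has Fourier transform $O(|k|^{-(n-1)/2})$ (Stein, 1993, Chapter VIII). This holds uniformly on the parallel surfaces $\{d=s\}$, $|s|\le2/(pq)$. Apply it to $\kappa_q$ and to its first derivatives, which are larger by a factor $O(pq)$, and integrate over $s$. For $k\ne0$ this gives
$$|\hat\kappa_q(k)|\ll(pq)^{-n-1}\,|k|^{-(n-1)/2}\,\big(1+|k|/(pq)\big)^{-1}.$$

By Möbius inversion, $F=\sum_m\mu(m)F_m$, where
$$F_m(\tau)=\sum_{l:\ Q<ml\le p^n}\ \sum_{a\in\mathbb Z^n}\kappa_{ml}(a/l-\tau).$$
The Fourier coefficient of the inner sum at $-k$ is $l^n\hat\kappa_{ml}(k)$ if $k\in l\mathbb Z^n$, and zero otherwise. A nonzero vector $k$ is divisible by $O(|k|^\varepsilon)$ integers $l$. Parseval's identity and the Cauchy–Schwarz inequality therefore give
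$$
\begin{aligned}
\|F_m-\bar F_m\|_2^2&\ll\sum_{l>Q/m}l^{2n}\sum_{j\in\mathbb Z^n\setminus\{0\}}|lj|^\varepsilon\,|\hat\kappa_{ml}(lj)|^2\\
&\ll(pm)^{-2n-2}\sum_{l>Q/m}l^{-n-1+\varepsilon}\sum_{j\ne0}\frac{|j|^{1-n+\varepsilon}}{(1+|j|/(pm))^2}\\
&\ll(pm)^{-2n-2}\,(Q/m)^{-n+\varepsilon}\,(pm)^{1+\varepsilon}\\
&=p^{-2n-2}\,m^{-n-1}\,p^{\,\varepsilon(1+1/n-n+\varepsilon)} .
\end{aligned}
$$
The last exponent is negative, and $\sum_m m^{-(n+1)/2}$ converges. Hence $\|F-\bar F\|_2=o(p^{-n-1})$, as required. ∎

## 6. Discussion

Proposition 2 gives a design rule. To guarantee error at most $\varepsilon$ for every convex region, $\frac1n\log_2(1/\varepsilon)+O(1)$ bits per weight are necessary and sufficient. The separation bound asks for $n$ times as many. The worst case is already attained, up to a constant, by a half-space. This sharpens the remark of Draghici (2002) that linear separability and weight range are independent sources of difficulty.

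For a disc of radius $R$ in the plane,
$$I=\frac{4(1-2^{-1/2})\big(2+\sqrt2\log(1+\sqrt2)\big)}{3\zeta(3)}\,R\approx1.055\,R .$$
The mean floor is therefore asymptotically about $2.11\,R\,p^{-3}\log p$, and the typical floor is about $1.58\,R\,p^{-3}\log p$. The missing quarter of the mean comes from the rare positions in which the circle passes close to a rational point of denominator below roughly $\sqrt p$.

The results have limits. They are asymptotic in $p$ for fixed $n$, and we have not tracked how the constants in Propositions 1–3 depend on $n$. They concern the best network and say nothing about its size or how to train it. The lower bounds remain valid with arbitrary real weights after the first layer. They do not cover sigmoid units in the first layer or shortcut connections from the input.

## 7. Conclusions

Restricting a layered threshold network to integer weights in $[-p,p]$ leaves an error that no increase in size can remove. This error is governed by the rational points near the decision boundary. In the worst case it has order $p^{-n}\log p$ for Lipschitz or smooth graphs, $p^{-n}$ for convex regions, and $p^{-(n+1)/2}$ for regions of perimeter at most one. Under the random translations of Proposition 4, its mean has order $p^{-n-1}\log p$ with an explicit constant. For convex regions of positive curvature, its typical value is the fraction $1-1/n^2$ of that mean.

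## References

Acosta, G., & Durán, R. G. (2004). An optimal Poincaré inequality in $L^1$ for convex domains. *Proceedings of the American Mathematical Society*, 132, 195–202.

Artiles, A. (2023). The minimal denominator function and geometric generalizations. arXiv:2308.08076.

Banaszczyk, W. (1996). Inequalities for convex bodies and polar reciprocal lattices in $\mathbb R^n$ II. *Discrete & Computational Geometry*, 16, 305–311.

Cassels, J. W. S. (1959). *An introduction to the geometry of numbers*. Springer.

Cybenko, G. (1989). Approximation by superpositions of a sigmoidal function. *Mathematics of Control, Signals and Systems*, 2, 303–314.

Draghici, S. (2002). On the capabilities of neural networks using limited precision weights. *Neural Networks*, 15, 395–414.

Evans, L. C., & Gariepy, R. F. (1992). *Measure theory and fine properties of functions*. CRC Press.

Hall, R. R. (1970). A note on Farey series. *Journal of the London Mathematical Society (2)*, 2, 139–148.

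Hornik, K., Stinchcombe, M., & White, H. (1989). Multilayer feedforward networks are universal approximators. *Neural Networks*, 2, 359–366.

Huang, J.-J. (2020). The density of rational points near hypersurfaces. *Duke Mathematical Journal*, 169, 2045–2077.

Jarník, V. (1926). Über die Gitterpunkte auf konvexen Kurven. *Mathematische Zeitschrift*, 24, 500–518.

Kendall, D. G. (1948). On the number of lattice points inside a random oval. *Quarterly Journal of Mathematics*, 19, 1–26.

Khalife, S., Cheng, H., & Basu, A. (2024). Neural networks with linear threshold activations: structure and algorithms. *Mathematical Programming*, 206.

Khoshnoudirad, D. (2015). Farey lines defining Farey diagrams and application to some discrete structures. *Applicable Analysis and Discrete Mathematics*, 9.

Kong, I., Chen, J., Langer, S., & Schmidt-Hieber, J. (2025). On the expressivity of deep Heaviside networks. arXiv:2505.00110.

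Marklof, J. (2023). Smallest denominators. arXiv:2310.11251.

McIlroy, M. D. (1985). A note on discrete representation of lines. *AT&T Technical Journal*, 64, 481–490.

Ou, W., Schenkel, P., & Bölcskei, H. (2024). Three quantization regimes for ReLU networks. arXiv:2405.01952.

Stein, E. M. (1993). *Harmonic analysis*. Princeton University Press.
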